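\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Delay Limits of Linearly Coded Selective-Repeat ARQ over Long Round Trips\\ via a Partial-Decoding Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when linear coding across whole packets can meet deadlines better than uncoded selective-repeat ARQ. Packets may be delivered in any order, feedback is cumulative, both links are memoryless or bursty Gilbert-Elliott erasure channels, and the round-trip time $k$ tends to infinity. Let $\epsilon$ be the forward erasure rate, and fix a deadline strictly between $j$ and $j+1$ round trips. If the throughput loss is $o(k^{-1+2^{-j}})$, the least fraction of late packets over all adaptive linear protocols tends to $\epsilon^j$, the value for uncoded ARQ. At a loss of $k^{-1+2^{-j}}\log^2k$, it tends to zero. With loss $k^{-\alpha}$, the least average delay tends to $1$, $1+\epsilon$ and $1/(1-\epsilon)$ round trips for $\alpha<1/2$, $1/2<\alpha<3/4$ and $\alpha\ge1$, respectively. The main tool is a bound on partial decoding: a linear code that wastes $o(\sqrt d)$ receptions recovers asymptotically no larger a fraction of $d$ packets than sending each once. On memoryless forward channels, we show that the threshold $\alpha=1/2$ also holds for nonlinear codes.
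\end{abstract}

\section{Introduction}

Automatic Repeat reQuest (ARQ) is the standard way to deliver packets reliably over a lossy link. Selective-repeat (SR) ARQ can use the full capacity of an erasure channel, but each erasure delays a packet by one round-trip time (RTT). Forward error-correction avoids this wait, at the risk of sending packets that the receiver does not need.

Uncoded SR ARQ over Markov channels with unreliable feedback has been analyzed in \cite{AN}. Malak, M\'edard and Yeh \cite{MMY} extended the analysis to a maximum distance separable (MDS) coded scheme. They count delay from the first transmission of a packet to its acknowledgment, and do not require in-order delivery. Delay guarantees for related schemes are studied in \cite{Tiny}. These works evaluate particular protocols. They leave open how much the best coded protocol can gain, and how much throughput that gain must cost.

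Codes for low in-order delay have been proposed in \cite{Cloud,Karzand,Cohen}. Delay exponents under block-wise feedback are studied in \cite{Joshi}, and under unreliable feedback in \cite{Sahai}. The sizes of incremental redundancy rounds are optimized in \cite{Heid}. Approaching a target in stages, so that each stage takes roughly the square root of the remaining gap, is known from multistage sampling \cite{Bartroff}.

A converse for unordered delivery faces an additional obstacle. It is not enough to show that some packet of a block is missing, because the receiver might still decode almost all the others. Partial decoding of rateless codes under iterative decoding has been bounded in \cite{Sanghavi}. Bounds relating the performance of a systematic linear code at two erasure rates are given in \cite{RP}. Both work at the scale of the block length, whereas the relevant overhead here is its square root. A square-root penalty is known for a different problem, lossy transmission over the binary symmetric channel \cite{KOP}.

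In this paper, we prove a partial-decoding bound at the square-root scale for every linear code, systematic or not (Theorem~\ref{thm:partial}). We use it to optimize over all adaptive protocols that combine whole packets linearly, in the limit of a long RTT. For each deadline there is a critical throughput loss, which we locate up to a logarithmic factor. Below it, no such protocol delivers a larger fraction of packets on time than uncoded SR ARQ. Above it, an MDS scheme delivers almost all of them on time (Theorem~\ref{thm:late}). We obtain the optimal average delay in three ranges of throughput, and bounds in the remaining range (Theorem~\ref{thm:mean}). For memoryless forward channels, we extend the first threshold to arbitrary codes (Theorem~\ref{thm:general}).

\section{System Model}

The forward link is a stationary Gilbert-Elliott (GE) channel with states $\mathsf G,\mathsf B$, transition matrix
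\[
\mathbf P=\begin{bmatrix}1-q&q\\ r&1-r\end{bmatrix},\qquad q,r>0,\quad q+r\le1,
\]
and erasure probabilities $\epsilon_G\le\epsilon_B$. Its erasure rate is $\epsilon=(r\epsilon_G+q\epsilon_B)/(q+r)\in(0,1)$. We write $p=1-\epsilon$ and $\mu=1-q-r$. The case $\mu=0$ is memoryless. Let $a_t=1$ if slot $t$ is received, and $a_t=0$ otherwise. The reverse link is an independent channel of the same type with its own parameters, or is error-free.

Constants $c,C>0$ may depend on the channels and on the fixed parameters $j,x,\gamma$ below. They never depend on the RTT, the field or the protocol. We use three properties of the channel. Each holds given all states and outcomes up to any slot $t$.

\begin{itemize}
\item[(P1)] The probability of $a_{t+i}=1$ is within $\mu^i$ of $p$, and is at least $r(1-\epsilon_G)>0$. Moreover,
\[
\Prob\Big(\Big|\sum\nolimits_{i=1}^na_{t+i}-pn\Big|>m\Big)\le Ce^{-cm^2/n}.
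\]
This follows from Azuma's inequality, since the Doob martingale of the sum has increments at most $1/(1-\mu)$.
\item[(P2)] The later outcomes are increasing functions of independent uniform variables. This holds because $q\le1-r$ and $\epsilon_G\le\epsilon_B$.
\item[(P3)] Given also the states and outcomes of the even slots, the outcomes of the odd slots are independent. Each is an erasure with probability at least $\epsilon_*=\epsilon_Bq^2r>0$. The same holds with the parities exchanged.
\end{itemize}

Feedback is cumulative and the RTT is $k$ slots. In every slot $t$ the receiver reports $a_1,\dots,a_t$. Unless erased, this report is available to the sender from slot $t+k$ on.

The sender has an unlimited supply of packets over a finite field. In a \emph{linear protocol}, slot $t$ carries a linear combination of whole packets. Its coefficient vector $v_t$, which the receiver knows, is any function of a random seed and the available reports. An idle slot has $v_t=0$. This class includes timeouts, block codes, sliding-window codes and random linear network coding. It excludes codes that split packets into separately coded parts.

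Let $V_t$ be the span of the vectors received before slot $t$. A reception is \emph{wasted} if $v_t\in V_t$. A packet is \emph{first sent} when it first has a nonzero coefficient, and is \emph{decoded} once its unit vector lies in the received span. It is \emph{acknowledged} when a report that implies its decoding becomes available to the sender. Its delay $D\ge k$ is the time from first sending to acknowledgment.

\section{Limits on Throughput and Delay of SR ARQ}

Let $\cP_N$ and $\cA_N$ be the sets of packets first sent and acknowledged by slot $N$. We require every protocol to be reliable, in the sense that $\E|\cP_N\setminus\cA_N|=o(N)$.

\paragraph{Throughput}
The throughput is $\eta=\liminf_N\E|\cA_N|/N$, which is at most $p$. The \emph{throughput loss} is $\delta=1-\eta/p$. The number $W_N$ of wasted receptions in the first $N$ slots satisfies
\begin{equation}\label{eq:budget}
\E W_N\le pN-\E|\cA_N|\le p\delta N+o(N).
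\end{equation}

\paragraph{Delay}
The late fraction at a deadline of $x$ round trips, and the average delay, are
\begin{align*}
L(x)&=\limsup_N\frac{\E|\{i\in\cA_N:D_i>xk\}|}{\E|\cA_N|},\\
\bar D&=\limsup_N\frac{\E\sum_{i\in\cA_N}D_i}{\E|\cA_N|}.
\end{align*}
For $0\le\delta<1$, let $L_k^*(x,\delta)$ and $\bar D_k^*(\delta)$ be their infima over all finite fields and all linear protocols with loss at most $\delta$. Define
\[
\theta_j=k^{-1+2^{-j}},\qquad j=1,2,\dots
\]

\begin{theorem}\label{thm:late}
Fix an integer $j\ge1$ and $j<x<j+1$. As $k\to\infty$,
\[
L_k^*(x,\delta_k)\to
\begin{cases}
\epsilon^j,&\text{if }\delta_k=o(\theta_j),\\
0,&\text{if }\delta_k\ge\theta_j\log^2k.
\end{cases}
\]
Uncoded SR ARQ attains the first limit with no throughput loss.
\end{theorem}

\begin{theorem}\label{thm:mean}
As $k\to\infty$,
\[
\frac{\bar D_k^*(k^{-\alpha})}{k}\to
\begin{cases}
1,&0<\alpha<1/2,\\
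1+\epsilon,&1/2<\alpha<3/4,\\
1/(1-\epsilon),&\alpha\ge1.
\end{cases}
\]
If $1-2^{-j}<\alpha<1-2^{-j-1}$ with $j\ge2$, all limit points lie between $1+\epsilon+\dots+\epsilon^j$ and $\min\{1+j\epsilon,\,1/(1-\epsilon)\}$.
\end{theorem}

We first analyze the two schemes that attain these limits. The converse occupies Sects.~\ref{sec:one} and~\ref{sec:many}, and the parts are combined in Sect.~\ref{sec:eval}.

\section{Uncoded ARQ Scheme}

The sender queues packets for retransmission in the order of their reported erasures. In each slot it serves this queue, or sends a new packet if the queue is empty. It uses no timeouts.

\begin{proposition}\label{prop:uncoded}
This scheme has $\delta=0$ and $\bar D\le k/p+C$. For $j<x<j+1$, it has $L(x)\le\epsilon^j+o(1)$ as $k\to\infty$.
\end{proposition}

\begin{IEEEproof}
Let $g_t$ be the number of consecutive reports lost starting at slot $t$. The outcome of slot $t$ is known at time $t+k+g_t$. If $t_1<t_2<\cdots$ are the erased slots, then $t_m$ is repeated in slot $\max_{l\le m}(t_l+k+g_{t_l}+m-l)$. Hence the packet in any slot $t$ is acknowledged or repeated by time $t+k+\xi_t$, where
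\[
\xi_t=\max_{t'\le t}\Big(g_{t'}-\sum\nolimits_{t'<h\le t}a_h\Big).
\]
Property (P1) for both links and a union bound over $t'$ give $\Prob(\xi_t>m)\le Ce^{-cm}$.

It follows that $\E|\cP_N\setminus\cA_N|\le k+C$. No reception is wasted, so $\eta=p$. The delays in $\cA_N$ sum to at most $\sum_{t\le N}(k+\xi_t)$, which gives the bound on $\bar D$.

The content of slot $t$ depends only on the reverse channel and on forward outcomes up to $t-k$. By (P1), the expected number of packets with $j$ failed attempts by slot $N$ is therefore at most $(\epsilon+\mu^k)^j\E|\cP_N|$. Any other late packet uses a slot with $\xi_t>(x-j)k/j$, and the expected fraction of such slots tends to zero.
\end{IEEEproof}

\section{Coded ARQ Scheme}

The coded scheme aims slightly below the number of missing degrees of freedom (DoF) for $j-1$ rounds, and slightly above it in round $j$. This is the multistage principle of \cite{Bartroff}.

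\begin{proposition}\label{prop:coded}
For each fixed $j\ge1$ there are linear protocols such that, as $k\to\infty$, $\delta=o(\theta_j\log^2k)$, $L(x)\to0$ for every $x>j$, and $\bar D\le(1+(j-1)\epsilon+o(1))k$.
\end{proposition}

\begin{IEEEproof}
Encode blocks of $M=\lceil k/\log k\rceil$ packets with a systematic MDS code over a large enough field. For a large constant $K$, put
\[
d_0=M,\quad \Delta_i=\big\lceil K\sqrt{d_{i-1}\log k}\,\big\rceil,\quad d_i=2\Delta_i+1.
\]
By induction, $d_i=\Theta\big(k^{2^{-i}}(\log k)^{1-2^{1-i}}\big)$.

Each block is sent in $j$ bursts of fresh code symbols, starting with the uncoded packets. If it lacks $d\in[0,d_{i-1}]$ DoF before burst $i$, that burst has length
\[
\lfloor(d-\Delta_i)^+/p\rfloor\ \text{ if }i<j,\qquad \lceil(d+\Delta_j)/p\rceil\ \text{ if }i=j.
\]
Call burst $i$ typical if its number of receptions is within $\Delta_i$ of $p$ times its length. By (P1), this fails with probability $O(k^{-10})$ when $K$ is large. A typical burst $i<j$ wastes nothing and leaves at most $d_i$ DoF missing. A typical burst $j$ completes the block and wastes at most $d_j$ receptions.

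Let $n_1\sim M/p$ be the length of a first burst, and let $h=\lceil k/n_1\rceil+2$. An epoch serves $k$ blocks in $k+(j-1)h$ cycles. Cycle $m$ begins with burst 1 of block $m$, or with $n_1$ idle slots if $m>k$. It continues with burst $i$ of block $m-(i-1)h$ for $i=2,\dots,j$, whenever that block exists. A burst is omitted if the number of missing DoF is unknown or out of range. After the last cycle, the sender waits for a report covering it. It then delivers any undecoded packets by stop-and-wait and starts the next epoch.

Call an epoch good if all its bursts are typical and no run of $n_1$ lost reports starts during its cycles. Given the past, an epoch is bad with probability $O(k^{-9})$. The cycles always last $O(k^2)$ slots. From any later point, the expected remaining duration is $O(k^3)$ by (P1). Bad epochs thus contribute $o(1)$ to the expected waste of an epoch and to the expected delay of a packet.

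Successive bursts of a block are at least $k+n_1$ slots apart, so a good epoch omits none. It wastes at most $kd_j+O(k)$ receptions, counting idle slots. Every epoch lasts at least $kn_1$ slots, and at most $kM$ packets are ever outstanding. Hence the protocol is reliable, and $\delta=O(d_j/M)=o(\theta_j\log^2k)$.

Each cycle lasts $n_1(1+o(1))$ slots, and $n_1=o(k)$. In a good epoch, every packet therefore has delay at most $jk+o(k)$. A packet whose uncoded copy is received has delay $k+o(k)$. The expected fraction of such packets is $p+o(1)$, which gives the bound on $\bar D$.
\end{IEEEproof}

\section{Analysis of Partial Decoding}\label{sec:one}

Within one RTT, the sender cannot react to the erasures of that RTT. We therefore study fixed vectors $v_1,\dots,v_n$ over any field, and a random set $A$ of received indices. We identify an index with its vector when taking spans and ranks, and write
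\[
\rk(Q|A)=\rk(Q\cup A)-\rk(A),\qquad w(A)=|A|-\rk(A).
\]
The waste $w(A)$ is increasing in $A$. For $B\subseteq A$, the waste of $A\setminus B$ modulo $\spn B$ equals $w(A)-w(B)$. Taking the quotient by any $\ell$-dimensional subspace raises the waste by at most $\ell$.

Throughout this section, $U$ is a fixed set of $d\ge1$ linearly independent vectors. The $v_i$ need not lie in its span, since the code may involve other packets. Define
\[
N_s(A)=\max\{|Q|:Q\subseteq U,\ \rk(Q|A)\le s\}.
\]
Thus $N_0(A)=|U\cap\spn A|$ counts the decoded packets, and $N_s(A)$ is the most that $s$ further DoF could bring this count to.

\begin{theorem}\label{thm:partial}
Let $A$ be the set received in $n$ consecutive slots of the GE channel, started from either state. For each $\gamma>0$ there is a constant $C$, depending only on $\gamma$ and the channel, such that for all $n$, $d$ and $s\ge0$,
\[
\E N_s(A)\le(p+\gamma)d+C\sqrt d\,\big(\E w(A)+s+1\big).
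\]
\end{theorem}

The coefficient $p$ is attained by sending each packet once. The order $\sqrt d$ is also sharp, since an MDS code decodes all $d$ packets with probability close to one while wasting $O(\sqrt d)$ receptions on average.

The proof has two parts. Lemma~\ref{lem:sparse} will show that, when the waste is small, most decoded packets remain nearly decodable after a small fraction of the receptions is deleted. Lemma~\ref{lem:dense} will show that at most about $pd$ packets can be so robust.

\begin{lemma}\label{lem:sparse}
Let $A$ contain each $i$ independently with probability $1-e^{-\lambda_i}$, where $0\le\lambda_i\le\lambda\le1$. Then
\[
\E N_0(A)\le3d\Big(\sqrt\lambda+\big(\E w(A)/\sqrt d\,\big)^{1/3}\Big).
\]
\end{lemma}

\begin{IEEEproof}
We first remove the other packets, by the idea underlying Crapo's activity decomposition \cite{Crapo}. Call $i$ \emph{active} if $v_i$ lies in the span of $U$ and the vectors received before $i$. Let $E$ be the set of active indices and $B=A\setminus E$. Receiving an active vector does not change this span. Hence the event that $(E,B)$ takes a given value depends only on the outcomes outside that $E$. Given $(E,B)$, the outcomes in $E$ therefore keep their original product law.

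The vectors of $B$ are independent modulo $\spn U$. So, modulo $\spn B$, the set $U$ remains independent and all active vectors lie in its span. Neither the waste nor the decoded set changes. As the claimed bound is concave in $\E w(A)$, we may assume that every $v_i$ lies in $\spn U$.

Put $\omega=\E w(A)$, $\kappa=\omega/\sqrt d$ and $\Lambda=\sum_i\lambda_i$. We may assume $\kappa<1$. Then $\Lambda/2\le\E|A|\le d+\omega$, so $\Lambda\le4d$.

We use a result of Dughmi, Roughgarden and Yan \cite[Sect.~4.3]{DRY}. If each element $i$ of a matroid is chosen independently with probability $1-e^{-z_i}$, then the expected rank is a concave function of $(z_i)$ on the nonnegative orthant. Let $A_z$ have parameters $z\lambda_i$, and let $J_y$ contain each element of $U$ independently with probability $1-e^{-y}$. Then $\Phi(z,y)=\E\rk(A_z\cup J_y)$ is concave.

Fix $0<\sigma<1$ and $z=1-\sigma$, and put $m=\E N_0(A_z)$. We have $\Phi(z,0)\le z\Lambda$ and $\partial_y\Phi(z,0)=d-m$. By concavity,
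\[
\partial_z\Phi(z,0)\ge\frac{\E|A_1|-\omega-\E|A_z|}{\sigma}\ge(1-\lambda)\Lambda-\frac\omega\sigma.
\]
The tangent plane at $(z,0)$ lies above $\Phi$ at $(0,y)$, so
\[
d(y-y^2/2)\le\Phi(0,y)\le\lambda\Lambda+\omega/\sigma+y(d-m).
\]
Optimizing over $y>0$ gives $m\le\sqrt{2d(4\lambda d+\omega/\sigma)}$.

The sets $A_z$ and $A_1$ are the supports of Poisson vectors whose relative entropy is $\Lambda(z\ln z+1-z)\le4d\sigma^2$. By Pinsker's inequality, $\E N_0(A)\le m+d\sigma\sqrt{2d}$. Take $\sigma=\kappa^{1/3}/\sqrt d$, or let $\sigma\to0$ if $\kappa=0$. This gives $\E N_0(A)\le\sqrt8\,d(\sqrt\lambda+\kappa^{1/3})$.
\end{IEEEproof}

\begin{lemma}\label{lem:dense}
Suppose the indicators of $A$ are increasing functions of independent variables, and $\Prob(i\in A)\le\bar p$ whenever $v_i\ne0$, where $\bar p>0$. Obtain $B$ by deleting each element of $A$ independently with probability $\rho\in(0,1)$. For $0<\gamma<1$ there is $C_0=C_0(\bar p,\gamma,\rho)$ such that
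\[
\E N_0(B)\le(\bar p+2\gamma)d+C_0\,\E w(A).
\]
\end{lemma}

\begin{IEEEproof}
Let $A_z$ now retain each element of $A$ independently with probability $z$. Put $m(z)=\E N_0(A_z)$, $\nu(z)=\E w(A_z)$ and $\omega=\nu(1)$. Both functions are nondecreasing. By Markov's inequality, some $z\in(1-\rho,1)$ has $m'(z)\le3d/\rho$ and $\nu'(z)\le3\omega/\rho$. Fix this $z$.

Call $i\in A_z$ \emph{redundant} if $v_i\in\spn(A_z\setminus\{i\})$. Call it \emph{essential} for $u$ if $u$ is spanned by $A_z$ but not by $A_z\setminus\{i\}$. Let $I_u$ be the expected number of indices essential for $u$. Differentiating in the retention probabilities (Russo's formula) shows that $zm'(z)=\sum_{u\in U}I_u$, and that $z\nu'(z)$ is the expected number of redundant indices. In particular, at most $\gamma d$ vectors $u$ have $I_u>K:=3/(\rho\gamma)$.

Call $u$ \emph{exceptional} if $I_u\le K$ and $\Prob(u\in\spn A_z)\ge\bar p+\gamma$. Fix such a $u$, and weight each index by its probability of being essential for $u$. Each weight is at most $\bar p$. Starting from singletons, repeatedly merge two groups of weight at most $\bar p/2$. This partitions the indices into at most $g=2K/\bar p+1$ groups, each of weight at most $\bar p$.

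For each group $E$, consider the event
\[
\{u\in\spn(A_z\setminus\{i\})\text{ for every }i\in E\}.
\]
It is increasing, and has probability at least $\gamma$ by a union bound. By Harris's inequality \cite{Harris}, increasing events of independent variables are positively correlated. So with probability at least $\gamma^g$, the vector $u$ is decoded and has no essential index.

In that case $u$ lies in the span of the redundant vectors. Indeed, an index that is not redundant and has a nonzero coefficient in a representation of $u$ is essential for $u$. Since $U$ is independent, the number of its elements in this span is at most the number of redundant indices. Taking expectations, there are at most $3\gamma^{-g}\omega/\rho$ exceptional vectors. Hence
\[
m(1-\rho)\le m(z)\le(\bar p+\gamma)d+\gamma d+3\gamma^{-g}\omega/\rho.
\]
\end{IEEEproof}

We also need a standard sampling bound \cite{Karger}. Let $J$ contain each element of $U$ independently with probability $y$, and independently of a pair $(Q,B)$ with $Q\subseteq U$. Then
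\begin{equation}\label{eq:sample}
\E|Q\setminus\spn(B\cup J)|\le\E\rk(Q|B)/y.
\end{equation}
To see this, scan $Q$ and count the elements not spanned by $B$ and the elements sampled so far. Each of them is sampled with probability $y$, and at most $\rk(Q|B)$ of them can be sampled.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:partial}]
Let $\omega=\E w(A)$, $\gamma<1$ and $\rho=\epsilon_*\gamma^2$. Mark each slot independently with probability $\rho$. Remove the marked odd slots from $A$ to get $B_1$, and the marked even slots to get $B_2$. Put $B=B_1\cap B_2$, and note that $A=B_1\cup B_2$.

\emph{Step 1: Most decoded packets have low rank over $B_i$.}
Condition on $B_1$ and on the even states. By (P3), the odd slots outside $B_1$ belong to $A$ independently. Each has probability $\rho p_i/(1-p_i+\rho p_i)$ for some $p_i\le1-\epsilon_*$. This equals $1-e^{-\lambda_i}$ with $\lambda_i\le\rho/\epsilon_*=\gamma^2$.

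Let $\beta>0$ be a constant chosen below. As long as possible, remove from $U$ a group of $\lceil\beta d\rceil$ vectors that are independent modulo $\spn B_1$. The remainder $R_1$ has $\rk(R_1|B_1)\le\beta d$. Apply Lemma~\ref{lem:sparse} to each group modulo $\spn B_1$, and use Jensen's inequality:
\begin{align}
\E|(U\setminus R_1)\cap\spn A|
&\le3d\big(\gamma+(\omega/\sqrt{\beta d})^{1/3}\big)\nonumber\\
&\le6\gamma d+3\gamma^{-2}\omega\sqrt{d/\beta}.\label{eq:fragile}
\end{align}
The last step uses $z^{1/3}\le\gamma+z/\gamma^2$. The same construction with $B_2$ gives a set $R_2$ that obeys the same bounds.

\emph{Step 2: They also have low rank over $B$.}
Let $Q=R_1\cap R_2$. Submodularity of rank gives
\[
\rk(Q\cup B)+\rk(A)\le\rk(B_1)+\rk(B_2)+2\beta d.
\]
We also have $\rk(B_1)+\rk(B_2)\le2\rk(B)+|A\setminus B|$ and $\rk(A)\ge\rk(B)+|A\setminus B|-w(A)$. Therefore
\begin{equation}\label{eq:lowrank}
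\rk(Q|B)\le2\beta d+w(A).
\end{equation}

\emph{Step 3: The size of $Q$.}
Choose $\ell\ge1$ with $\mu^\ell\le\gamma$, and sample $J$ as in \eqref{eq:sample}. Condition on $J$, and take the quotient by $J$ and the vectors of the first $\ell$ slots. The waste grows by at most $|J|+\ell$. After we discard at most $|J|+\ell$ elements, $U$ is independent in this quotient. By (P1) and (P2), Lemma~\ref{lem:dense} applies with $\bar p=p+\gamma$. Together with \eqref{eq:sample} and \eqref{eq:lowrank}, it gives
\begin{align*}
\E|Q|\le{}&(2\beta d+\omega)/y+(p+3\gamma)d\\
&+(1+C_0)(yd+\ell)+C_0\omega.
\end{align*}
The constant $C_0$ does not depend on $y$ or $\beta$. Choose $y=\gamma/(1+C_0)$ and $\beta=\gamma y$. Then $\E|Q|\le(p+6\gamma)d+C(\omega+1)$. Adding \eqref{eq:fragile} for $R_1$ and $R_2$ yields
\begin{equation}\label{eq:szero}
\E N_0(A)\le(p+18\gamma)d+C\sqrt d\,(\omega+1).
\end{equation}

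\emph{Step 4: Positive $s$.}
The theorem is trivial for $s\ge\gamma d$. For $0<s<\gamma d$, sample a new $J$ with $y=s/(\gamma d)$. Applying \eqref{eq:sample} to a set that attains $N_s(A)$ gives
\[
\E N_s(A)\le\gamma d+\E|U\cap\spn(A\cup J)|.
\]
Now apply \eqref{eq:szero} to $U\setminus J$ modulo $\spn J$. Since $\E|J|=s/\gamma$, the last expectation is at most $s/\gamma+(p+18\gamma)d+C\sqrt d\,(\omega+s/\gamma+1)$. Rescaling $\gamma$ completes the proof.
\end{IEEEproof}

\section{Analysis of Adaptive Linear Schemes}\label{sec:many}

We now apply Theorem~\ref{thm:partial} once per RTT. Let $\cF_t$ contain the seed, the whole reverse channel, and the forward states and outcomes before slot $t$. It determines $V_t$ and $v_t,\dots,v_{t+k-1}$.

\begin{lemma}\label{lem:rounds}
Fix $j\ge1$ and $\gamma>0$. Let $U$ be an $\cF_t$-measurable set of $d$ vectors that are independent modulo $V_t$. Let $\omega$ be the expected number of wasted receptions in $[t,t+jk)$, given $\cF_t$. Then
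\[
\E\big[|U\setminus V_{t+jk}|\,\big|\,\cF_t\big]\ge(\epsilon^j-\gamma)d-Cd^{1-2^{-j}}(\omega+1).
\]
\end{lemma}

\begin{IEEEproof}
For $j=1$, this is Theorem~\ref{thm:partial} modulo $V_t$ with $s=0$. Let $C_1$ be the constant of that theorem, and for $j>1$ put $s=\lfloor\gamma\sqrt d/C_1\rfloor$.

As long as possible, remove from $U$ a group of $s+1$ vectors that are independent modulo $V_{t+k}$. The remainder has rank at most $s$ modulo $V_{t+k}$. By Theorem~\ref{thm:partial}, the total size $m$ of the groups satisfies
\[
\E[m|\cF_t]\ge(\epsilon-2\gamma)d-C_1\sqrt d\,(\omega+1).
\]
Let $\omega'$ be the expected waste in $[t+k,t+jk)$ given $\cF_{t+k}$. Apply the induction hypothesis to each group. Given $\cF_{t+k}$, the expected size of $U\setminus V_{t+jk}$ is then at least
\[
\epsilon^{j-1}m-\gamma d-Cd\,(s+1)^{-2^{1-j}}(\omega'+1).
\]
Finally use $s+1\ge\gamma\sqrt d/C_1$ and $\E[\omega'|\cF_t]\le\omega$, and rescale $\gamma$.
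\end{IEEEproof}

\begin{proposition}\label{prop:converse}
Fix $j\ge1$, $j<x<j+1$ and $\gamma>0$. For all large $k$, every linear protocol with loss $\delta\le1/2$ has
\[
L(x)\ge\epsilon^j-\gamma-C\big(\delta/\theta_j+k^{-2^{-j}}\big).
\]
This remains true with $\liminf$ in the definition of $L$.
\end{proposition}

\begin{IEEEproof}
Cut the first $N$ slots into intervals of length $b=\lfloor(j+1-x)k\rfloor$, the last possibly shorter. The packets first sent in one interval form a \emph{batch}. If the interval starts at $t$, the batch is $\cF_t$-measurable because $b\le k$. Its unit vectors are independent modulo $V_t$, as no earlier vector involves these packets. A packet of the batch with $D\le xk$ must be decoded before slot $t+jk$.

For a batch of size $d\le jk/p$, Lemma~\ref{lem:rounds} bounds the conditional expected number of such packets by
\[
(1-\epsilon^j+\gamma)d+C(\omega+1)/\theta_j.
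\]
This also holds for $d>jk/p$, because at most $jk<pd$ packets of the batch can be decoded in $jk$ slots.

There are $\lceil N/b\rceil$ batches, and each slot lies in at most $\lceil jk/b\rceil\le C$ of their windows $[t,t+jk)$. By \eqref{eq:budget}, the expected number of packets of $\cP_N$ with $D\le xk$ is at most
\[
(1-\epsilon^j+\gamma)\E|\cP_N|+CN(\delta+1/k)/\theta_j+o(N).
\]
Divide by $\E|\cA_N|$, which equals $\E|\cP_N|-o(N)$ and is at least $pN/2-o(N)$.
\end{IEEEproof}

\section{Analysis of Nonlinear Schemes}

In a \emph{general protocol}, packets are independent and uniform on a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. The sender releases packets according to its seed and the available reports. Each slot carries a symbol of $\mathcal X$ that is any function of these data and the released packets. A packet is decoded once the received symbols determine it, given the seed and the erasure outcomes. Delay is counted from release. This class includes nonlinear codes and codes that split packets.

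\begin{theorem}\label{thm:general}
Let the forward erasures be i.i.d. There is $c>0$, depending only on $\epsilon$, with the following property. For all $k\ge2$ and all alphabets, every general protocol with $\delta\le c/\sqrt k$ has $L(3/2)\ge c$, and hence $\bar D\ge(1+c/2)k$.
\end{theorem}

\begin{IEEEproof}
We may assume $\delta\le1/2$. Form batches as above with $b=\lfloor k/2\rfloor$. Fix a batch of size $d$ starting at $t$, and condition on $\cF_t$. Let $Y_0$ be the symbols received earlier, and $X_1,\dots,X_k$ the symbols sent in the window $[t,t+k)$. Entropies $H$ are in base $|\mathcal X|$ and conditional on $Y_0$.

For a fixed set $A$, put $w(A)=|A|-H(X_A)$. This function is nonnegative and supermodular. By the chain rule, it is a sum of nonnegative contributions from the received slots. The total of these contributions obeys \eqref{eq:budget}, because a received sequence that determines $m$ packets has probability at most $|\mathcal X|^{-m}$.

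Let $A$ be the received set and $\omega=\E w(A)$. Let $f$ be the expected number of packets of the batch left undecoded after the window. We claim that for $0<\gamma\le1/2$,
\begin{equation}\label{eq:nonlin}
d\le C\gamma^{1/8}k+C(f+\omega\sqrt k)/\gamma,
\end{equation}
where in this proof $C$ depends only on $\epsilon$. Since $d\le k+f$, we may assume $f\le\gamma k$, and so $d\le2k$.

Delete each reception independently with probability $\sigma=\gamma/\sqrt k$. Let $b_i$ be the new reception indicators, with mean $p'=p(1-\sigma)$. Let $Y=(Y_1,\dots,Y_k)$ be the new outputs, and $Y_{-i}$ all of them except $Y_i$. By supermodularity, the expected waste is convex in the retention probability. Its derivative at $1-\sigma$ therefore satisfies
\begin{equation}\label{eq:exit}
p\sum\nolimits_i\big(1-H(X_i|Y_{-i})\big)\le\omega/\sigma.
\end{equation}

Let $S$ be the set of packets of the batch decoded from $(Y_0,Y)$, and let $Z$ list $S$ and their values. By Pinsker's inequality, the deletions change the law of the received set by at most $C\gamma$ in total variation. Hence $d-\E|S|\le C\gamma k$. The binary entropy satisfies $h_2(z)\le2\sqrt{z(1-z)}$, so $S$ has entropy at most $C\sqrt\gamma\,k$ bits.

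Let $\kappa_i=I(b_i;X_i,Z,Y_0,Y^{i-1})$ in bits, and let $\Xi$ denote all packet values. Then $\kappa_i\le I(b_i;S|\Xi,b^{i-1})$. The chain rule gives $\sum_i\kappa_i\le C\sqrt\gamma\,k$.

Given $Y_0$, each value of $Z$ has probability at most $|\mathcal X|^{-|S|}$. Thus $\E|S|\le H(Z)=H(Y)-H(Y|Z)$. Use $H(Y)\le\sum_iH(b_i)+p'k$, and expand $H(Y|Z)$ slot by slot. This gives
\[
\E|S|\le\sum\nolimits_i\big(\kappa_i+1-H(X_i|Z,Y^{i-1},b_i=1)\big).
\]

By Pinsker's inequality, the laws of $(X_i,Z,Y_0,Y^{i-1})$ given $b_i=0$ and given $b_i=1$ are within total variation $C\sqrt{\kappa_i}$. For two laws at distance $z$, conditional entropies of an $\mathcal X$-valued variable differ by at most $2z\log_2|\mathcal X|+(1+z)h_2(z/(1+z))$ bits \cite{Winter}. In our base this is at most $4\sqrt z$. We may therefore replace $b_i=1$ by $b_i=0$ at a cost of $C\kappa_i^{1/4}$. Moreover, $H(X_i|Z,Y^{i-1},b_i=0)\ge H(X_i|Y_{-i})$. Now \eqref{eq:exit} and Jensen's inequality give \eqref{eq:nonlin}.

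Every packet counted by $f$ has delay above $3k/2$, and each slot lies in at most three windows. Summing \eqref{eq:nonlin} over the batches and letting $N\to\infty$ gives
\[
p/2\le C\gamma^{1/8}+C\big(L(3/2)+\delta\sqrt k\big)/\gamma.
\]
A small fixed $\gamma$ yields the theorem.
\end{IEEEproof}

\section{Performance Evaluation}\label{sec:eval}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:late}]
If $\delta_k=o(\theta_j)$, Proposition~\ref{prop:converse} gives the lower bound $\epsilon^j$ on letting $k\to\infty$ and then $\gamma\to0$. Proposition~\ref{prop:uncoded} matches it. The second case is Proposition~\ref{prop:coded}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mean}]
For $0<\beta<1$, every delay satisfies
\[
D/k\ge1+(1-\beta)\sum\nolimits_{i=1}^j\mathbf 1\{D>(i+1-\beta)k\}.
\]
If $\alpha>1-2^{-j}$, apply the $\liminf$ form of Proposition~\ref{prop:converse} to each term. Letting $k\to\infty$ and then $\gamma,\beta\to0$ gives the lower bound $1+\epsilon+\dots+\epsilon^j$. For $\alpha\ge1$, this holds for every $j$. Conversely, Proposition~\ref{prop:uncoded} always gives the upper bound $1/(1-\epsilon)$. If $\alpha<1-2^{-j-1}$ with $j\ge0$, Proposition~\ref{prop:coded} with $j+1$ bursts gives $1+j\epsilon$.
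\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Limits as $k\to\infty$ for linear protocols with loss $k^{-\alpha}$}
\label{tab}
\begin{tabular}{c|ccc|c}
\hline
$\alpha$ & $L^*(1.5)$ & $L^*(2.5)$ & $L^*(3.5)$ & $\bar D^*/k$\\
\hline
$(0,1/2)$ & $0$ & $0$ & $0$ & $1$\\
$(1/2,3/4)$ & $\epsilon$ & $0$ & $0$ & $1+\epsilon$\\
$(3/4,7/8)$ & $\epsilon$ & $\epsilon^2$ & $0$ & bounds only\\
$(7/8,1)$ & $\epsilon$ & $\epsilon^2$ & $\epsilon^3$ & bounds only\\
$[1,\infty)$ & $\epsilon$ & $\epsilon^2$ & $\epsilon^3$ & $1/(1-\epsilon)$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the limits. They depend only on the forward erasure rate, and not on the burstiness or the reverse channel. For every $\alpha>3/4$, linear coding can save asymptotically at most a fraction $\epsilon^3$ of the average delay of uncoded SR ARQ. At $\epsilon=0.1$ this is $0.1\%$. The channels are fixed as $k$ grows, and the constants in our converse are large. The results therefore do not predict the gains at short RTTs, such as $k=5$ in \cite{MMY}.

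We have found the least late fraction of linearly coded SR ARQ for long round trips, outside a logarithmic window around each threshold. Two main questions remain open. For $3/4<\alpha<1$, our bounds on the average delay do not meet. For nonlinear codes and codes that split packets, we have proved only the first threshold, on memoryless forward channels and without the exact late fraction. We make no claim that the later thresholds carry over to such codes.

\end{document}
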